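# Agnostic ranking under deterministic labels: three rates, a gap and a continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Urner (2014) showed that agnostic classification under deterministic labels has only two nontrivial sample complexities, roughly $1/\epsilon$ and $1/\epsilon^2$. They also showed that unlabeled data lets a proper learner attain the optimal exponent. We determine how far these conclusions extend when the same data is used for ranking, with error measured by the probability of a misordered pair (the unnormalized AUC loss).

On an infinite domain, every learnable class of at least two rankings has sample complexity $\Theta(\log(1/\delta)/\epsilon^r)$ with $r\in\{1/2,1,2\}$. Two combinatorial parameters determine $r$, and no assumption is made on the approximation error. For partial orders there is no such finite list: we construct a class with sample complexity $\Theta(\epsilon^{-r})$, at fixed confidence, for every real $r>1$. Nevertheless, when learners may output arbitrary preference functions, no class of preference functions has an exponent strictly between $1/2$ and $1$. Finally, we give classes of two rankings for which proper learning squares the number of labels needed, even when the marginal distribution is known.

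## 1. Introduction

We consider learning problems in which the label is a function of the instance, but that function may be far from every member of the hypothesis class. For classification, Ben-David and Urner (2014) found a simple picture. If any two hypotheses differ on a bounded number of points, then $\tilde O(1/\epsilon)$ examples suffice. Otherwise $\Omega(1/\epsilon^2)$ are needed. Proper learners may miss the fast rate, but unlabeled data restores it.

The worst-case dependence of the fast rate on the class parameters is now known up to logarithmic factors (Ben-David et al., 2026). We ask how far the picture itself can be extended. We keep the data model and replace classification by bipartite ranking, in which positive points should be placed above negative ones.

Two hypotheses now disagree on a set of *pairs*, which is a graph. We show that the rates are governed by the largest degree $\Delta$ and the largest balanced biclique $b$ in these graphs. Table 1 summarizes the results.

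**Table 1:** Sample complexity at fixed confidence, for classes of at least two hypotheses on an infinite domain.

| | Rankings (ties allowed) | Arbitrary preference functions |
|---|---|---|
| $\Delta<\infty$ | $\Theta(1/\sqrt\epsilon)$ | $\tilde O(1/\sqrt\epsilon)$ |
| $\Delta=\infty,\ b<\infty$ | $\Theta(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| $b=\infty$ | $\Theta(1/\epsilon^2)$, or not learnable | $\Omega(1/\epsilon^2)$ |

For rankings, the dichotomy becomes a trichotomy (Theorem 9). In the new case, $m$ examples give excess error $O(1/m^2)$ for every marginal and every labeling. The pairs that the sample misses can cost order $1/m$, so bounding their mass is not enough. We show that, apart from $O(1/m^2)$, they are paid for by mistakes that the best hypothesis makes on pairs the learner has resolved.

A finite classification cannot be extended to partial orders, where every exponent $r>1$ occurs (Theorem 11). One gap does persist without any transitivity. Every class of preference functions either is learnable from $\tilde O(1/\sqrt\epsilon)$ examples or requires $\Omega(1/\epsilon)$ (Theorem 12 and Corollary 13). This needs a different learner, which uses points that appear in two independent samples.

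The conclusion about unlabeled data fails already for classes of two rankings. At both fast rates, a proper learner that knows the marginal can need quadratically more labels than an unrestricted learner that does not (Theorem 14). For rankings, this is the largest possible gap up to a logarithmic factor.

## 2. Related work

Kääriäinen (2006) proved an $\Omega(1/\epsilon^2)$ lower bound for classification under deterministic labels. Ben-David and Urner (2014) characterized the fast rate by finiteness of the *diameter* $D$, the largest number of points on which two hypotheses differ. We use two ideas from these works: simulating noise by many light points, and overwriting a default hypothesis on the sample.

Bousquet and Zhivotovskiy (2021) extended the characterization to bounded noise. Ben-David et al. (2026) combined empirical risk minimization (ERM) with memorization to obtain the bound $\tilde O(D^{1/3}d^{2/3}/\epsilon)$ for VC-dimension $d$, and showed that it is tight in the worst case. Theirs is the closest precedent for setting the benefit of memorization against the remaining error. There this improves the dependence on $D$, whereas here it changes the exponent of $\epsilon$.

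Uniform convergence and learnability for bipartite ranking were studied by Agarwal et al. (2005) and Agarwal and Roth (2005). Clémençon et al. (2008) and Clémençon and Robbiano (2011) obtained rates between $m^{-1/2}$ and $m^{-1}$ under noise conditions, when the optimal rule is in the model or is well approximated by it. Preference functions that need not be transitive were studied by Cohen et al. (1999).

Our edge count for permutation graphs rests on an inequality of Diaconis and Graham (1977). The $O(1/\epsilon^2)$ upper bound and the non-learnability statement in Theorem 9 follow from standard arguments and are included for completeness.

## 3. Definitions

Let $\mathcal X$ be an infinite domain. We make the usual measurability assumptions, which are automatic if $\mathcal X$ is countable. A distribution $P$ with *deterministic labels* consists of a marginal $P_{\mathcal X}$ and a labeling $l:\mathcal X\to\{0,1\}$. We write $p_x$ for the mass of a point, $X_1$ and $X_0$ for the sets of positive and negative points, and $\pi_1,\pi_0$ for their masses.

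A *preference function* is a map $h:\mathcal X^2\to\{-1,0,1\}$ with $h(x,y)=-h(y,x)$. The value $1$ places $x$ above $y$, and $0$ is a tie. We call $h$ a *partial order* if the relation $h(x,y)=1$ is transitive. We call it a *ranking* if $h(x,y)=\operatorname{sgn}(s(x)-s(y))$ for a real-valued score $s$. The error of $h$ is

$$\mathrm{Err}_P(h)=\mathbb E_{x,y\sim P_{\mathcal X}}\Big[l(x)(1-l(y))\,\frac{1-h(x,y)}2\Big].$$

For a ranking this equals $\pi_1\pi_0(1-\mathrm{AUC})$. For a class $H$, put $\mathrm{opt}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h)$.

A *learner* maps an i.i.d. sample of labeled points to a preference function, possibly at random. It is *proper* if its output always lies in $H$.

**Definition 1 (Sample complexity).** *$m^{\det}[H](\epsilon,\delta)$ is the least sample size with which some learner has error at most $\mathrm{opt}_P(H)+\epsilon$ with probability at least $1-\delta$, for every $P$ with deterministic labels.*

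Throughout, $\epsilon\le1/100$ and $\delta\le1/32$.

**Definition 2 (Disagreement parameters).** *The graph $G(f,g)$ on $\mathcal X$ joins $x$ and $y$ when $f(x,y)\ne g(x,y)$. Let $\Delta(H)$ be the supremum of the degrees in $G(f,g)$ over $f,g\in H$. Let $b(H)$ be the supremum of the $t$ for which one of these graphs contains $K_{t,t}$ as a subgraph. For a class of rankings, let $V(H)$ be the VC-dimension of the family of all level sets $\{s>t\}$ and $\{s\ge t\}$ of its scores.*

We have $\lfloor V/2\rfloor\le b\le\Delta$. For the first inequality, split a shattered set into two halves. One ranking puts the first half above the second, and another does the reverse.

**A reduction.** In upper bounds it suffices to bound the probability that the learner's error exceeds $\mathrm{Err}_P(h)+\epsilon$, for a fixed $h\in H$ and a finitely supported $P$.

To pass to $\mathrm{opt}_P(H)$, take a minimizing sequence. To pass to general $P$, let $P_M$ be the empirical distribution of $M$ independent draws from $P$. As $M\to\infty$, a sample of size $m$ from $P_M$ uses distinct draws with probability tending to one, and by exchangeability we may take these to be the first $m$. The $P_M$-errors of $h$ and of the learner's output then converge to their $P$-errors, by the law of large numbers for U-statistics.

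## 4. Three rates for classes of rankings

### 4.1. Classes that are hard to learn

For a finitely supported marginal $p$ and a vector $\mu$ with entries in $[-1,1]$, define

$$W_\mu(h)=\sum_{x,y}\mu_xp_xp_yh(x,y).$$

Put $\sigma=2l-1$. By antisymmetry, pairs with equal labels cancel in $W_\sigma$, so

$$\mathrm{Err}_P(h)=\tfrac12\pi_1\pi_0-\tfrac14W_\sigma(h).\tag{1}$$

In the *$\mu$-experiment* we draw the signs $\sigma_x$ independently with means $\mu_x$. We then draw $m$ examples from the resulting deterministic distribution.

**Lemma 3.** *Suppose that $p_x\le\rho$ whenever $|\mu_x|<1$. In the $\mu$-experiment, the output $\hat h$ of any learner satisfies*

$$\mathbb E|W_\sigma(\hat h)-W_\mu(\hat h)|\le2m\rho+\sqrt\rho .$$

*In particular, this holds for every fixed preference function.*

**Proof.** The difference is $\sum_x(\sigma_x-\mu_x)p_xc_x$, where $c_x=\sum_yp_y\hat h(x,y)\in[-1,1]$. The sampled points contribute at most $2m\rho$ in absolute value. Given the sample and the learner's coins, the other terms are independent and centered, with total variance at most $\rho$. ∎

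The *overlap* of two laws is one minus their total variation distance. The two error probabilities of any test between them sum to at least the overlap. The overlap is at least $\frac12e^{-\mathrm{KL}}$, where KL is their Kullback–Leibler divergence (Tsybakov, 2009, Lemma 2.6).

**Lemma 4.** *Fix $m$ and $\omega>2\delta$. Suppose that for every $\rho>0$ there are $p,\mu$ as in Lemma 3 and $f,g\in H$ such that*

- *$W_\mu(f)-W_\mu(g)\ge9\epsilon$, and*
- *the laws of the sample in the $\mu$-experiment and the $(-\mu)$-experiment have overlap at least $\omega$.*

*Then $m$ examples do not suffice to $(\epsilon,\delta)$-learn $H$.*

**Proof.** Every $\hat h$ satisfies

$$[W_\mu(f)-W_\mu(\hat h)]+[W_{-\mu}(g)-W_{-\mu}(\hat h)]\ge9\epsilon.$$

Hence, in one of the two experiments, the corresponding bracket is at least $4.5\epsilon$ with probability at least $\omega/2$. For small $\rho$, Lemma 3 and (1) show that the excess error is greater than $\epsilon$ with probability greater than $\delta$. By averaging, the same holds for some fixed labeling. ∎

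**Theorem 5.** *There is an absolute constant $c>0$ such that, for every class $H$ of preference functions:*

1. *If $\Delta(H)=\infty$, then $m^{\det}[H](\epsilon,\delta)\ge c\ln(1/\delta)/\epsilon$.*
2. *If $b(H)=\infty$, then $m^{\det}[H](\epsilon,\delta)\ge c\ln(1/\delta)/\epsilon^2$.*
3. *If $H$ contains two distinct rankings, then $m^{\det}[H](\epsilon,\delta)\ge c\ln(1/\delta)/\sqrt\epsilon$.*

**Proof.** *Part 1.* For every $N$ there are $f,g\in H$, a point $z$, and $N$ points $y$ with $f(z,y)-g(z,y)\ge1$. Give $z$ mass $10\epsilon$ and spread the rest evenly over those $N$ points. Let $\mu_z=1$ and $\mu=0$ elsewhere. Then

$$W_\mu(f)-W_\mu(g)\ge10\epsilon(1-10\epsilon)\ge9\epsilon.$$

The two experiments agree when $z$ is not sampled, so the overlap is at least $(1-10\epsilon)^m\ge e^{-20\epsilon m}$. Apply Lemma 4.

*Part 2.* By the bipartite Ramsey theorem, every two-coloring of the edges of a large enough biclique contains a monochromatic $K_{N,N}$. So for every $N$ there are $f,g\in H$ and disjoint $N$-sets $A,B$ with $f-g\ge1$ on $A\times B$.

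Take the uniform marginal on $A\cup B$. With $\tau=18\epsilon$, let $\mu=\tau$ on $A$ and $\mu=-\tau$ on $B$. Pairs inside $A$ or inside $B$ cancel, so $W_\mu(f)-W_\mu(g)\ge\tau/2=9\epsilon$. The sample reveals at most $m$ independent labels. Each contributes $\tau\ln\frac{1+\tau}{1-\tau}\le4\tau^2$ to the divergence. Apply Lemma 4 with overlap $\frac12e^{-4m\tau^2}$.

*Part 3.* By Part 1 we may assume $\Delta(H)<\infty$. Choose rankings $f,g\in H$ and points with $f(x,y)>g(x,y)$. Choose a third point $z$ adjacent to neither $x$ nor $y$ in $G(f,g)$.

The point $z$ is strictly above both $x$ and $y$, or strictly below both. Indeed, any other position would determine the comparison of $x$ with $y$, on which $f$ and $g$ differ. Label $z$ positive in the first case and negative in the second. Then neither ranking errs on a pair containing $z$.

Give $x$ and $y$ mass $q=3\sqrt\epsilon$ each, and give $z$ the rest. Consider the two labelings $(l(x),l(y))=(1,0)$ and $(0,1)$. The errors of any output under these two labelings sum to at least $q^2$. The two optimal errors sum to at most $q^2/2$. So every output has excess at least $q^2/4>\epsilon$ under one of the labelings. The overlap is at least $(1-2q)^m\ge e^{-4qm}$, and successful learning forces it to be at most $2\delta$. ∎

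### 4.2. Classes that are learned by memorization

Fix any $h_0\in H$. The learner $\mathcal M$ puts the sampled positives at the top and the sampled negatives at the bottom. It orders the remaining points by $h_0$. If $h_0$ is a ranking, so is the output.

A positive–negative pair is ordered correctly by $\mathcal M$ as soon as *one* of its points has been seen.

**Theorem 6.** *If $H$ is a class of rankings with $\Delta=\Delta(H)<\infty$, then $\mathcal M$ $(\epsilon,\delta)$-learns $H$ whenever*

$$m\ge\frac{24\Delta+8\ln(3/\delta)}{\sqrt\epsilon}.$$

**Proof.** Fix $h\in H$ and a finitely supported $P$. Put $L=\ln(3/\delta)$ and $n=m/2$.

Additional examples never increase the error of $\mathcal M$. A Poisson variable of mean $n$ exceeds $m$ with probability at most $e^{-n/3}\le\delta/3$. So we may analyze a sample of Poisson size with mean $n$, allowing failure probability $2\delta/3$. The points are then unseen independently, with probabilities $e^{-a_x}$, where $a_x=np_x$.

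Write $a_x=u_x+v_x$ with $u_x=\min(a_x,4)$. Call $(x,y)\in X_1\times X_0$ an *inversion* if $h_0(x,y)\le0$. Let $I(z)$ be the set of points that form an inversion with $z$, and put

$$\Sigma(z)=\sum_{x\in I(z)\text{ seen}}u_x.$$

Since $h_0$ is a ranking, the sets $I(y)$ for $y\in X_0$ are nested. So are the sets $I(x)$ for $x\in X_1$.

*Step 1: Seen points control unseen points.* We claim that with probability at least $1-2\delta/3$, every $z$ satisfies

$$\sum_{x\in I(z)\text{ unseen}}\Big(\frac{u_x^2}8+v_x\Big)\le\frac{\Sigma(z)}4+L.\tag{2}$$

Let $Y_x=\exp(u_x^2/8+v_x)$ if $x$ is unseen, and $Y_x=\exp(-u_x/4)$ otherwise. If $a_x>4$, then $\mathbb EY_x\le e^{-2}+e^{-1}<1$. If $a=a_x\le4$, then convexity gives

$$e^{-a}(e^{a^2/8}-1)\le\tfrac a8(1-e^{-a})\le(1-e^{-a/4})(1-e^{-a}),$$

which says that $\mathbb EY_x\le1$.

The products of the $Y_x$ along either nested family therefore form a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. This proves the claim.

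*Step 2: Charging the learner's mistakes.* Let $E$ be the set of inversions that are edges of $G(h_0,h)$ and have both points unseen. These are the only pairs on which $\mathcal M$ can do worse than $h$.

On an inversion that is not an edge and has exactly one seen point, $h$ pays at least $1/2$ and $\mathcal M$ pays nothing. Each point has at most $\Delta$ neighbors, so

$$n^2\big(\mathrm{Err}_P(\mathcal M)-\mathrm{Err}_P(h)\big)\le\sum_{(x,y)\in E}a_xa_y-\frac12\sum_{z\text{ unseen}}a_z\big(\Sigma(z)-4\Delta\big)_+ .\tag{3}$$

Call an unseen point $z$ *rich* if $\Sigma(z)\ge24\Delta+4L$. By (2), the pairs of $E$ containing a rich point $z$ contribute at most

$$a_z\Big(4\Delta+\frac{\Sigma(z)}4+L\Big)\le\frac{a_z}2\big(\Sigma(z)-4\Delta\big).$$

Thus the right side of (3) is at most $\sum_{E'}a_xa_y$, where $E'$ consists of the pairs of $E$ with no rich point.

*Step 3: The remaining pairs.* Put $K=6\Delta+2L$, and suppose $E'$ is nonempty. By nestedness, all positive endpoints of $E'$ lie in a single set $I(y)$, with $y$ unseen and not rich. By (2), they satisfy $\sum u_x^2\le8K$ and $\sum v_x\le K$. The same holds for the negative endpoints.

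Using $u_xu_y\le(u_x^2+u_y^2)/2$ and the degree bound,

$$\sum_{E'}(u_x+v_x)(u_y+v_y)\le8\Delta K+4\Delta K+4\Delta K+K^2\le4K^2.$$

The excess error is therefore at most $16K^2/m^2\le\epsilon$. ∎

For the second rate we use the sparsity of disagreement graphs without large bicliques.

**Lemma 7.** *Let $f,g$ be rankings such that $G(f,g)$ contains no $K_{b+1,b+1}$. Then any $k\ge1$ points span at most $2b(k-1)$ edges.*

**Proof.** Order the points by $f$, breaking ties by the reverse of $g$. Also order them by $g$, breaking ties by the reverse of $f$. Break any remaining ties in the same way in both orders. The edges are exactly the pairs on which the two orders differ. They are therefore the inverted pairs of a permutation $\varphi$ of $\{1,\dots,k\}$.

For $j<k$, the sets $\{i\le j:\varphi(i)>j\}$ and $\{i>j:\varphi(i)\le j\}$ have equal size and form a biclique. Each thus has size at most $b$. Summing over $j$ gives $\sum_i|\varphi(i)-i|\le2b(k-1)$.

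If $i<i'$ and $\varphi(i)>\varphi(i')$, then either $i<i'\le\varphi(i)$ or $\varphi(i')<\varphi(i)<i'$. So the number of inverted pairs is at most $\sum_i|\varphi(i)-i|$, which is the Diaconis–Graham inequality. ∎

**Theorem 8.** *If $H$ is a class of rankings with $b=b(H)<\infty$, then $\mathcal M$ $(\epsilon,\delta)$-learns $H$ whenever $m\ge(3b+\ln(1/\delta))/\epsilon$.*

**Proof.** Fix $h\in H$ and a finitely supported $P$. By Lemma 7, every finite subgraph of $G(h_0,h)$ has a vertex of degree at most $4b$. Removing such vertices one at a time orients the edges on the support with all out-degrees at most $4b$.

Let $Z_x$ be the mass of the unseen out-neighbors of $x$. The excess error is at most $Z=\sum_xp_xZ_x$. Summing over the possible sets $B$ of unseen out-neighbors,

$$\mathbb Ee^{mZ_x}\le\sum_Be^{mP_{\mathcal X}(B)}(1-P_{\mathcal X}(B))^m\le2^{4b}.$$

By convexity, $\mathbb Ee^{mZ}\le2^{4b}\le e^{3b}$. Markov's inequality completes the proof. ∎

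### 4.3. Characterization of the rates

**Theorem 9 (The rates of ranking classes).** *Let $H$ be a class of at least two rankings on an infinite domain. Exactly one of the following holds, with constants depending only on $H$.*

1. *$\Delta(H)<\infty$, and $m^{\det}[H](\epsilon,\delta)=\Theta(\ln(1/\delta)/\sqrt\epsilon)$.*
2. *$\Delta(H)=\infty$ and $b(H)<\infty$, and $m^{\det}[H](\epsilon,\delta)=\Theta(\ln(1/\delta)/\epsilon)$.*
3. *$b(H)=\infty$ and $V(H)<\infty$, and $m^{\det}[H](\epsilon,\delta)=\Theta(\ln(1/\delta)/\epsilon^2)$.*
4. *$V(H)=\infty$, and $H$ is not learnable.*

*The upper bounds are attained by learners that output rankings.*

**Proof.** Theorems 5, 6 and 8 give the first two cases and the lower bound in the third.

For the remaining upper bound, write the error as $\iint\frac{1-h}2\,d\nu_1\,d\nu_0$, where $\nu_i$ is the restriction of $P_{\mathcal X}$ to $X_i$. With either argument fixed, the integrand is an average of two indicators of level sets or of their complements. Replace $\nu_1$ and then $\nu_0$ by their empirical versions.

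Over a family of sets of VC-dimension $V$, empirical frequencies are uniformly accurate to $O(\sqrt{(V+\ln(1/\delta))/m})$ with probability $1-\delta$ (Talagrand, 1994). Each replacement changes the error by at most this order. So ERM attains the stated bound.

If $V(H)=\infty$, take the uniform marginal on $N$ shattered points and $\mu=0$. Every labeling has optimal error $0$. By (1) and Lemma 3, the error of any learner tends to $1/8$ in probability as $N\to\infty$. ∎

All three rates occur for familiar classes.

- The scores $s(x)=x+\phi(x)$ on $\mathbb Z$, with $\phi$ any function bounded by a fixed $k\ge1$, form a class of the first kind.
- The rankings obtained from an infinite list by moving at most $d$ items anywhere, for a fixed $d\ge1$, form a class of the second kind.
- Linear scores on $\mathbb R^d$ form a class of the third kind.

**Remark 10.** A binary classifier is a score with two values, and its ranking error is $\pi_1\pi_0$ times its balanced error. Consider a class of at least two classifiers, any two of which agree on infinitely many points. Then $\Delta=\infty$ and $b$ equals the diameter. Cases 2 and 3 thus give the Ben-David–Urner dichotomy for this loss.

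Determinism is essential to both fast rates. With noisy labels, the proof of Theorem 5(2) works with $N=1$, so any two distinct rankings force $\Omega(1/\epsilon^2)$ examples.

## 5. Intermediate rates beyond rankings

Theorem 9 cannot be extended to partial orders.

**Theorem 11.** *For every real $r>1$ there is a class $H^{(r)}$ of partial orders on a countable domain such that $m^{\det}[H^{(r)}](\epsilon,\delta)=\Theta(\epsilon^{-r})$ as $\epsilon\to0$, for every fixed $\delta\le1/32$.*

**Proof.** *Step 1: The class.* Put $\beta=1/(r+1)<1/2$ and $C=\max(9,1/\beta)$. For each $N\ge5$ we need a bipartite graph $G_N$, with parts of size $N$ and at least $N^{2-\beta}/2$ edges, in which

$$\text{any $k$ vertices span at most }Ck^{2-\beta}\text{ edges.}\tag{4}$$

Include each edge independently with probability $N^{-\beta}$. Put $t=Ck^{2-\beta}$. By the Chernoff bound, a given $k$-set spans at least $t$ edges with probability at most

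$$\Big(\frac eC\Big(\frac kN\Big)^\beta\Big)^t\le\Big(\frac k{4eN}\Big)^{\beta t}\le\Big(\frac k{4eN}\Big)^k.$$

There are at most $(2eN/k)^k$ such sets, so (4) fails with probability at most $\sum_{k\ge2}2^{-k}=1/2$. By Chebyshev's inequality, there are too few edges with probability at most $4/N^{2-\beta}<1/2$. Hence $G_N$ exists.

Let $G$ be the disjoint union of the graphs $G_N$. It satisfies (4), because $k^{2-\beta}$ is superadditive. For a set $F$ of edges of $G$, let $h_F$ place the left endpoint of each edge of $F$ above its right endpoint and tie all other pairs. This is a partial order. Let $H^{(r)}$ consist of all the $h_F$.

*Step 2: The lower bound.* Take $N=\lfloor(256\epsilon)^{-1/\beta}\rfloor$, the uniform marginal on $G_N$, and $\mu=0$. Let $F$ be the set of edges of $G_N$ whose left endpoint is positive and whose right endpoint is negative.

The fraction of edges in $F$ has mean $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case $W_\sigma(h_F)\ge N^{-\beta}/32$.

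Suppose that $m\le N^{1-\beta}/2000$. For small $\epsilon$, Lemma 3 gives

$$\mathbb E|W_\sigma(\hat h)|\le m/N+N^{-1/2}\le N^{-\beta}/1000.$$

So $W_\sigma(\hat h)<N^{-\beta}/64$ except with probability $0.064$. By (1), the excess error is greater than $N^{-\beta}/256\ge\epsilon$ with probability at least $1/7-0.064>1/32$. Finally, $N^{1-\beta}=\Theta(\epsilon^{-r})$.

The matching upper bound is attained by $\mathcal M$ and is proved in Appendix A. ∎

One might expect similar constructions to fill the interval between the exponents $1/2$ and $1$. The proof of Theorem 6 does not exclude this, because it relies on the sets $I(z)$ being nested. Without transitivity, the inversions of $h_0$ can form a matching that $h$ corrects entirely, and then $\mathcal M$ can have excess error of order $1/m$. A different learner shows that the interval is nevertheless empty.

**Theorem 12.** *Let $H$ be any class of preference functions with $1\le\Delta=\Delta(H)<\infty$. There is a learner, whose output need not be transitive, with excess error*

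$$O\Big(\frac{\Delta^3\ln^7m}{\delta m^2}\Big)$$

*with probability at least $1-\delta$, for all $m\ge24/\delta$ and all $P$ with deterministic labels.*

The proof is in Appendix B. Combining Theorems 5, 9, 11 and 12 gives the following.

**Corollary 13 (The possible exponents).** *Fix $\delta\le1/32$. A class of preference functions has sample complexity $\tilde O(1/\sqrt\epsilon)$ if $\Delta(H)<\infty$, and $\Omega(1/\epsilon)$ otherwise. For $r\ge1/2$, some class has sample complexity $\epsilon^{-r+o(1)}$ if and only if $r=1/2$ or $r\ge1$.*

## 6. Proper learning with unlabeled data

We now give a proper learner the exact marginal, which is at least as useful as any amount of unlabeled data. In classification this suffices to attain the unrestricted exponent (Ben-David and Urner, 2014, Theorem 20). In ranking it does not.

Take three points $x_1,x_2,x_3$ and a nonempty set $B$ disjoint from them. Let $H_B=\{f,g\}$, where

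$$f:\ x_1>B>x_2>x_3,\qquad g:\ B>x_1>x_3>x_2 .$$

The points of $B$ are tied with each other, and all remaining points are tied at the bottom.

**Theorem 14.** *Fix $\delta\le1/32$.*

1. *If $|B|=1$, then $H_B$ has sample complexity $\Theta(1/\sqrt\epsilon)$. Proper learners need $\Omega(1/\epsilon^2)$ labeled examples, and need $\Omega(1/\epsilon)$ even when given the marginal.*
2. *If $B$ is infinite, then $H_B$ has sample complexity $\Theta(1/\epsilon)$. Proper learners need $\Omega(1/\epsilon^2)$ labeled examples even when given the marginal.*

**Proof.** The graph $G(f,g)$ is a star with center $x_1$ and leaves $B$, together with the edge $x_2x_3$. So $\Delta=|B|$ and $b=1$, and Theorem 9 gives the unrestricted rates.

Label $x_1,x_3$ positive and $x_2$ negative, and let $p_{x_1}=p_{x_2}=w$. Then

$$\mathrm{Err}_P(g)-\mathrm{Err}_P(f)=w\big(P_{\mathcal X}(B\cap X_0)-p_{x_3}\big).\tag{5}$$

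A proper learner must identify the sign of (5) whenever its absolute value exceeds $\epsilon$.

*Part 1, unknown marginal.* Label $B$ negative. Take $w=1/4$ and $(P_{\mathcal X}(B),p_{x_3})=(\frac14\pm4\epsilon,\frac14\mp4\epsilon)$. Then (5) equals $\pm2\epsilon$, while the two sample laws have divergence $O(m\epsilon^2)$.

*Part 1, known marginal.* Take $P_{\mathcal X}(B)=8\epsilon$, $p_{x_3}=4\epsilon$ and $w=\frac12-6\epsilon>\frac14$. Then (5) equals $\pm4w\epsilon$, according to the label of $B$. That label is unobserved with probability $(1-8\epsilon)^m$.

*Part 2.* Take $w=p_{x_3}=1/5$, and spread mass $2/5$ evenly over $N$ points of $B$. Label these points negative independently, with probability $\frac12+25\epsilon$ in one experiment and $\frac12-25\epsilon$ in the other. As $N\to\infty$, (5) tends in probability to $\pm2\epsilon$. The marginals coincide, and the sample laws have divergence $O(m\epsilon^2)$ for every $N$.

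In each case, successful learning forces the overlap to be at most $2\delta$, up to a term that vanishes as $N\to\infty$ in Part 2. This gives the stated bounds. ∎

These gaps are essentially the largest possible for rankings.

**Claim 15.** *If $1\le\Delta=\Delta(H)<\infty$, then a proper learner that knows the marginal needs only $O(\frac\Delta\epsilon\ln\frac\Delta{\epsilon\delta})$ labeled examples.*

**Proof.** With probability $1-\delta$, such a sample contains every point of mass at least $\eta=\epsilon/(4\Delta)$. Let $P'$ have the known marginal and the observed labels, with all unseen points labeled negative.

For $f,g\in H$, the edges of $G(f,g)$ with an unseen endpoint have total product mass at most $\Delta\eta$, counting each edge once. Hence $\mathrm{Err}(f)-\mathrm{Err}(g)$ differs between $P$ and $P'$ by at most $2\Delta\eta=\epsilon/2$. Output a member of $H$ that is $\epsilon/2$-optimal for $P'$. ∎

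ERM handles the other learnable ranking classes with $O(1/\epsilon^2)$ examples. So, for rankings with a known marginal and fixed $\delta$, properness at most squares the sample complexity, up to a logarithmic factor.

## 7. Discussion

The classification of rates by finite combinatorial parameters extends from classifiers to rankings, where it gains one rate. For partial orders and general preference functions, every exponent from $1$ upward occurs, and only the gap between $1/2$ and $1$ remains. The ability of unlabeled data to remove the cost of properness is lost already for two rankings.

Our error is unnormalized. An upper bound of $\epsilon$ gives AUC regret $\epsilon/(\pi_1\pi_0)$. We have not classified the rates under a prescribed class balance, and the lower bound in Theorem 5(3) uses unbalanced classes. That lower bound is also specific to rankings, and we make no claim about exponents below $1/2$ for other preference classes.

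We do not know whether a logarithmic factor is necessary in Theorem 12, or whether its learner can be made to output a ranking.

## Appendix A. The upper bound in Theorem 11

**Proof.** Use $\mathcal M$ with $h_0=h_\emptyset$, which ties all pairs. Fix $h\in H^{(r)}$ and a finitely supported $P$. Constants may depend on $r$ and $\delta$. We show that the excess error is $O(m^{-1/r})$ with probability at least $1-\delta$.

Put $\tau=\ln(3m/\delta)/m$ and $w_x=\min(p_x,\tau)$. Except with probability $\delta/3$, every point of mass greater than $\tau$ is seen. On this event, with all sums taken over $X_1\times X_0$ and edges referring to $G$,

$$\begin{aligned}2\big(\mathrm{Err}_P(\mathcal M)-\mathrm{Err}_P(h)\big)&\le\sum_{\substack{\text{edges}\\\text{both unseen}}}w_xw_y-\sum_{\substack{\text{non-edges}\\\text{some point seen}}}w_xw_y\\&=\sum_{\text{edges}}w_xw_y-\sum_{\text{some point seen}}w_xw_y.\end{aligned}\tag{6}$$

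For $i\in\{0,1\}$, let $k_i(t)=|\{x\in X_i:p_x>t\}|$, so that $k_i(t)\le1/t$. Define

$$T_i=\sum_{x\in X_i}w_x=\int_0^\tau k_i(t)\,dt,\qquad R_i=\sum_{x\in X_i\text{ seen}}w_x,\qquad\Phi_i=\int_0^\tau k_i(t)^{1-\beta}\,dt.$$

The last sum in (6) is at least $(R_1T_0+R_0T_1)/2$.

To bound the sum over edges, consider disjoint sets of sizes $1\le k\le k'$. Split the larger into at most $2k'/k$ pieces of size at most $k$. By (4), there are at most $8Ck'k^{1-\beta}$ edges between the two sets. Integrating over the level sets of $w$ on $X_1$ and on $X_0$ gives

$$\sum_{\text{edges}}w_xw_y\le8C(T_0\Phi_1+T_1\Phi_0).$$

Since $T_i\le1$, it remains to bound $8C\Phi_i-R_i/2$ from above by $O(m^{-1/r})$.

The indicators of being seen are pairwise negatively correlated, so $\operatorname{Var}R_i\le\tau\,\mathbb ER_i$. By Chebyshev's inequality, except with probability $\delta/3$ for each $i$,

$$R_i\ge\tfrac12\mathbb ER_i-\frac{3\tau}{2\delta}\ge\frac14\int_0^\tau k_i(t)\min(1,mt)\,dt-\frac{3\tau}{2\delta}.$$

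Therefore

$$8C\Phi_i-\frac{R_i}2\le\int_0^\tau\Big[8Ck_i(t)^{1-\beta}-\tfrac18k_i(t)\min(1,mt)\Big]dt+\frac\tau\delta.$$

The integrand is at most $8Ct^{\beta-1}$. Maximizing over the value of $k_i(t)$ shows that it is also at most $O(\min(1,mt)^{-r})$, since $r=(1-\beta)/\beta$.

Use the first bound below $t_0=m^{-1-1/r}$ and the second above it. The total is at most a constant times

$$t_0^\beta+\frac{(mt_0)^{1-r}}m+\tau=2m^{-1/r}+\tau.$$

As $r>1$, this is $O(m^{-1/r})$. ∎

## Appendix B. Proof of Theorem 12

**The learner.** Fix $h_0\in H$, and write $z\succeq x$ when $h_0(z,x)\ge0$. Every two points are related in at least one direction, and $z\succeq z$. Put

$$n=m/6,\qquad\Lambda=1+2\ln n,\qquad k=32\Lambda^2\Delta,\qquad K=2k+\Lambda.$$

Extract three independent samples $S_1,S_2,S_3$, each of Poisson size with mean $n$, and regard them as sets. The $m$ examples suffice for this except with probability $e^{-n}$. For any point $z$, define four counts:

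- $\hat d(z)$ and $\hat c(z)$ count the positive points $x$ with $z\succeq x$ in $S_1$ and in $S_1\cap S_2$, respectively;
- $\hat d'(z)$ and $\hat c'(z)$ count the negative points $y$ with $y\succeq z$ in $S_1$ and in $S_1\cap S_2$, respectively.

An ordered pair $(x,y)$ with $y\succeq x$ is *flagged* if at least one of the following holds.

**(F)** $\hat d'(x)\le K$ and $\hat c(y)\le K$, and no positive $z\in S_3$ satisfies all of $z\succeq x$, $\hat c(z)\le K$ and $\hat d(z)\le\hat d(y)$.

**(F′)** $\hat d(y)\le K$ and $\hat c'(x)\le K$, and no negative $z\in S_3$ satisfies all of $y\succeq z$, $\hat c'(z)\le K$ and $\hat d'(z)\le\hat d'(x)$.

Modify $h_0$ by placing $x$ above $y$ whenever $(x,y)$ is flagged and $(y,x)$ is not. Then move the positives of $S_1$ to the top and the negatives of $S_1$ to the bottom. Output the result $\hat h$.

Exchanging the labels, reversing $\succeq$ and reversing all pairs interchanges primed and unprimed objects. We call this symmetry the *mirror*.

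**Preliminaries.** Fix $h\in H$ and a finitely supported $P$, and restrict attention to the support. Each point $z$ lies in each $S_i$ independently, with probability $\alpha_z=1-e^{-np_z}$. Note that $\sum_z\alpha_z\le n$.

For a set of points, $\alpha(\cdot)$ denotes the sum of $\alpha_z$. For a set of pairs, it denotes the sum of $\alpha_x\alpha_y$. Let $d,c,d',c'$ be the expectations of the four counts. Thus

$$d(z)=\sum_{x\in X_1,\ z\succeq x}\alpha_x,\qquad c(z)=\sum_{x\in X_1,\ z\succeq x}\alpha_x^2.$$

We use two facts. First, a sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence

$$\Pr[Z\le\tfrac12\mathbb EZ-t]\le e^{-t},\qquad\Pr[Z\ge2\mathbb EZ+t]\le e^{-t}.\tag{7}$$

For $t=\Lambda$, both probabilities are at most $n^{-2}$. Second,

$$\alpha\{z\in X_1:d(z)\le t\}\le2t,\qquad\alpha\{z\in X_0:d'(z)\le t\}\le2t.\tag{8}$$

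Indeed, the first set $A$ satisfies $\alpha(A)^2\le2\sum_{z,x\in A,\ z\succeq x}\alpha_z\alpha_x\le2t\,\alpha(A)$. The second inequality is its mirror.

As before, an inversion is a pair $(x,y)\in X_1\times X_0$ with $y\succeq x$. Define:

- $E$, the set of inversions that are edges of $G(h_0,h)$;
- $U$, the set of unflagged pairs of $E$;
- $B$, the set of flagged pairs in $X_0\times X_1$;
- $\Gamma$, the $\alpha$-weight of the inversions outside $E$ that have a point in $S_1$.

The learner can do worse than $h$ only on pairs of $U$ or reversed pairs of $B$, and only when both points lie outside $S_1$. On the pairs counted by $\Gamma$, it does better by at least $1/2$.

Except with probability $1/n$, every point with $np_z>2\ln n$ lies in $S_1$. Since $a\le(1+a)(1-e^{-a})$, every point outside $S_1$ then satisfies $np_z\le\Lambda\alpha_z$. Also, $np_z\ge\alpha_z$ for all points. On this event,

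$$n^2\big(\mathrm{Err}_P(\hat h)-\mathrm{Err}_P(h)\big)\le\Lambda^2\alpha(B)+\Lambda^2\alpha(U)-\Gamma/2.\tag{9}$$

**Step 1: Wrong flags have small weight.** Condition on $S_1,S_2$, and fix a negative $x$ with $\hat d'(x)\le K$. List the positive points $z$ with $z\succeq x$ and $\hat c(z)\le K$ as $z_1,z_2,\dots$, in nondecreasing order of $\hat d$.

Among positive points, rule (F) can pair $x$ only with points on this list. It flags $(x,z_j)$ only if none of $z_1,\dots,z_{j-1}$ lies in $S_3$. The expected weight of these flags is therefore at most

$$\alpha_x\sum_j\alpha_{z_j}\prod_{i<j}(1-\alpha_{z_i})\le\alpha_x.$$

Let $\zeta$ be an exponential variable of mean one. By (7),

$$\Pr[\hat d'(x)\le K]\le\min(1,e^{K-d'(x)/2})=\Pr[d'(x)\le2K+2\zeta].$$

Multiply by $\alpha_x$, sum over negative $x$ and apply (8). The result is at most $4(K+1)$. Adding the mirror rule gives

$$\mathbb E\alpha(B)\le8(K+1).$$

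**Step 2: Edges paid for by memorization.** Let

$$E_1=\{(x,y)\in E:c(y)\ge k\},\qquad E_2=\{(x,y)\in E:\alpha_yd(y)\ge k\max(\alpha_x,\alpha_y)\},$$

and let $E_1',E_2'$ be their mirrors. We claim that each of these four sets $J$ satisfies

$$\mathbb E\big(\Lambda^2\alpha(J)-\Gamma/8\big)_+\le k.\tag{10}$$

*The set $E_1$.* Put $Z_y=\sum_{x\in X_1\cap S_1,\ y\succeq x}\alpha_x$. Then $\mathbb EZ_y=c(y)$, and

$$\Gamma\ge\sum_{y\in X_0}\alpha_y(Z_y-\Delta)_+.$$

The pairs at $y$ contribute at most $\Lambda^2\Delta\alpha_y$ to $\Lambda^2\alpha(E_1)$. If $c(y)\ge k$, then by (7), except with probability $n^{-2}$,

$$Z_y-\Delta\ge k/2-\Lambda-\Delta\ge8\Lambda^2\Delta.$$

Hence the left side of (10) is at most $\Lambda^2\Delta/n\le k$.

*The set $E_2$.* For negative $y$, let $\lambda_y=\max\{\alpha_x:(x,y)\in E_2\}$, with $\lambda_y=0$ if there is no such pair. Put $Z=\sum_{y\in X_0\cap S_1}\lambda_y$. Then $\alpha(E_2)\le\Delta\,\mathbb EZ$.

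If $\lambda_y>0$, then $d(y)\ge k\ge2\Delta$, and so $\alpha_y(d(y)-\Delta)\ge k\lambda_y/2$. Summing over $y\in X_0\cap S_1$ gives $\Gamma\ge kZ/2$. Therefore

$$\Lambda^2\alpha(E_2)-\Gamma/8\le2\Lambda^2\Delta\big(\tfrac12\mathbb EZ-Z\big).$$

By (7), the positive part of the last bracket has mean at most one. This proves (10) for $E_2$. The mirrors follow by symmetry.

**Step 3: The other edges are usually flagged.** Let $E_3$ consist of the pairs of $E$ that lie outside the four sets above and have $\alpha_y\le\alpha_x$. The remaining pairs are handled by the mirror argument. Every $(x,y)\in E_3$ satisfies

$$c(y)<k,\qquad d'(x)<k,\qquad\alpha_yd(y)<k\alpha_x.$$

By (7), except with probability $3n^{-2}$, such a pair also satisfies

$$\hat c(y)\le K,\qquad\hat d'(x)\le K,\qquad\alpha_y(1+\hat d(y))\le(K+1)\alpha_x.\tag{11}$$

Since $\alpha(E)\le\Delta n$, the pairs of $E_3$ that violate (11) have expected weight at most $3\Delta/n$.

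Suppose a pair satisfies (11) and is not flagged. Then some positive $z\in S_3$ has $z\succeq x$, $\hat c(z)\le K$ and $\hat d(z)\le\hat d(y)$. For any such $z$,

$$\alpha_x\alpha_y\le\frac{(K+1)\alpha_x^2}{1+\hat d(z)}.$$

Condition on $S_1,S_2$ and take a union bound over $z$. Each $x$ lies in at most $\Delta$ pairs. So the conditional expected weight of these unflagged pairs is at most

$$\Delta(K+1)\sum_{z\in X_1}\frac{\alpha_z\,c(z)\,\mathbb 1[\hat c(z)\le K]}{1+\hat d(z)}.\tag{12}$$

If $c(z)>2K+2\Lambda$, the indicator has probability at most $n^{-2}$. Since $\sum_z\alpha_zc(z)\le n^2$, these points contribute at most one to the expectation of the sum.

For the other points, bound $c(z)$ by $2K+2\Lambda$ and drop the indicator. We have

$$\mathbb E\frac1{1+\hat d(z)}=\int_0^1\mathbb E\,t^{\hat d(z)}\,dt\le\int_0^1e^{-(1-t)d(z)}\,dt\le\min\Big(1,\frac1{d(z)}\Big).$$

By (8),

$$\sum_{z\in X_1}\alpha_z\min\Big(1,\frac1{d(z)}\Big)\le\int_0^1\min\Big(n,\frac2t\Big)dt\le2\Lambda.$$

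So (12) has expectation $O(\Delta K^2\Lambda)=O(\Delta^3\Lambda^5)$.

**Conclusion.** Assign $\Gamma/8$ to each of the four sets in Step 2. Steps 1–3 then show that the positive part of the right side of (9) has expectation $O(\Delta^3\Lambda^7)$. By Markov's inequality, it is $O(\Delta^3\Lambda^7/\delta)$ except with probability $\delta/2$.

The two earlier exceptional events have total probability at most $e^{-n}+1/n\le\delta/2$, because $n\ge4/\delta$. Dividing (9) by $n^2$ proves the theorem. ∎
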